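# Exact rates for marginal estimators weighted by a linearly smoothed missing probability: the smoothness threshold max(d/2, d − 2)

Claude

*Autonomous unpublished manuscript*

**Abstract** We study marginal location estimators that weight each observed response by the inverse of an estimated missing probability. This probability is α-Hölder and bounded away from 0 and 1, and the d covariates have a density bounded above and below on a cube. We consider all smoothers that are linear in the missingness indicators, reproduce constants and have variance o(1/log n), truncated before inversion. We find the best rate that they can deliver, conditionally on the covariates and uniformly over bounded responses. The order is exact for α > 2, and exact up to an arbitrarily small power of n for α ≤ 2. The root-n rate is attainable when α > max(d/2, d − 2) and unattainable when α < max(d/2, d − 2). Other weights attain it for every α > d/2, so inverting such a smoother reaches the optimal threshold if and only if d ≤ 4. Leaving each observation out of its own fit raises the threshold to d. For α > max(d/2, d − 2), we construct a smoother whose monotone M-estimators with smooth bounded scores are asymptotically efficient.

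**Keywords** Inverse probability weighting · Linear smoothers · M-location functionals · Minimax rates · Missing at random

**Mathematics Subject Classification** 62G20 · 62G35 · 62C20

## 1 Introduction

Consider independent copies $(y_i,\mathbf w_i,\delta_i)$, $1\le i\le n$, of a vector $(y,\mathbf w,\delta)$, where $\mathbf w\in\mathbb R^d$ is always recorded and $y$ is recorded only when $\delta=1$. Suppose that $P(\delta=1|y,\mathbf w)=p(\mathbf w)$. The marginal location of $y$ can then be estimated by smoothing the indicators $\delta_i$ and weighting the recorded responses by the inverse of the fit. No model for the response is needed, and the same weights serve every response and every score function.

Bianco et al. (2011), following Wang et al. (1997), studied robust estimators of this kind. They found that a kernel estimator of $p$ gives an asymptotic variance no larger than that obtained from a logistic maximum likelihood fit, or even from the true $p$. They therefore recommended smoothing, provided that the dimension permits it. Their bandwidth conditions require $p$ to have more than $d$ derivatives. Hirano et al. (2003) obtained the same variance, which is the bound of Hahn (1998), from a logistic series under stronger smoothness conditions.

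On the other hand, the theory of Robins et al. (2009, 2017) places the root-$n$ threshold at $d/2$ derivatives when the regression function is arbitrarily rough. It is natural to ask whether a better smoother, or better tuning, closes the gap between $d$ and $d/2$.

For bilinear functionals, undersmoothing and sample splitting do remove such gaps; see Newey and Robins (2018), McGrath and Mukherjee (2022) and McClean et al. (2024). McGrath and Mukherjee single out the inverse propensity as an obstacle to extending their analysis. For inverse weighting, Ichimura and Linton (2005) and Cattaneo and Jansson (2018) identified biases of order $1/(nb^d)$ for kernel methods with bandwidth $b$, and Su et al. (2023) found a related barrier for logistic fits of growing dimension. These results concern particular estimators and do not say what the best smoother can do.

In this paper, we answer that question for linear smoothers, under a mild variance condition. We use the worst-case risk given the covariates. The smoothness thresholds for the root-$n$ rate are as follows.

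| Weights | Threshold |
|---|---|
| Inverse of a leave-one-out or cross-fitted linear smoother | $d$ |
| Inverse of the best linear smoother | $\max(d/2,\,d-2)$ |
| Unrestricted | $d/2$ |

The middle line, together with the rates below its threshold, is the main result. With at most four covariates the gap can be closed. With five or more, exactly two derivatives can be saved, whatever kernel, spline, least-squares series or nearest neighbor rule is tried.

Section 2 defines the estimators and the risk. The rates are stated in Sect. 3. Section 4 gives two unconditional results: efficiency above the threshold, and a lower bound for the kernel estimator. Section 5 contains concluding remarks, and all proofs are in the Appendix.

## 2 The estimators

### 2.1 Weights based on linear smoothers

Let $k$ be the largest integer smaller than $\alpha>0$. We write $\|p\|_\alpha$ for the maximum of the supremum norms of the derivatives of $p$ of orders $0,\dots,k$ and of the $(\alpha-k)$-Hölder constants of those of order $k$. Fix $0<\iota\le1/4$ and $L\ge1$. We assume the following.

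**C1.** The covariate $\mathbf w$ has a density on $[0,1]^d$ that is bounded away from zero and infinity.

**C2.** The missing probability belongs to $\mathcal P=\{p:\ \iota\le p\le1-\iota,\ \|p\|_\alpha\le L\}$.

Given positive weights $W_i$ and a score function $\psi$, into which a known scale is absorbed, the weighted simplified M-estimator $\widehat\theta$ solves

$$\sum_{i=1}^n\delta_iW_i\,\psi(y_i-\widehat\theta)=0. \tag{1}$$

A *linear smoother* is a real $n\times n$ matrix $\mathbf S=(s_{ij})$ whose rows add up to one. It may depend on $n$ and on all the covariates in any measurable way, but not on the indicators or the responses. Its weights are

$$W_i=\varphi\Big(\sum_js_{ij}\delta_j\Big),\qquad \varphi(x)=\frac1{\min\{\max(x,\iota/2),1\}}. \tag{2}$$

We call the smoother *stable* if $(\log n)\max_i\sum_js_{ij}^2\xrightarrow{p}0$. For a local average with bandwidth $b$, this is the usual condition $nb^d/\log n\to\infty$ for uniform consistency. We do not require locality, symmetry, positivity or bounded absolute row sums.

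### 2.2 The risk

Let $\bar y_W=\sum\delta_iW_iy_i/\sum\delta_iW_i$, with $0/0=0$, and $\bar y=n^{-1}\sum y_i$. When $|y_i|\le1$ and $\psi$ is Huber's score with tuning constant 2, these are the solution of (1) and its complete-data version. We measure the cost of the missing responses by

$$\mathcal R_n=\sup_{p\in\mathcal P}\ \sup_{\mathbf y\in[-1,1]^n}\Big\{E_p\big[(\bar y_W-\bar y)^2\,\big|\,\mathbf w_1,\dots,\mathbf w_n\big]\Big\}^{1/2}, \tag{3}$$

where the expectation is over the indicators. This is the finite population criterion of survey sampling; Armstrong and Kolesár (2021) use a related conditional criterion. With the true weights $1/p(\mathbf w_i)$, we have $\mathcal R_n=O(n^{-1/2})$. We write $\mathcal R_n\gtrsim_pa_n$ when $a_n/\mathcal R_n=O_p(1)$.

## 3 Rates of convergence

### 3.1 The best linear smoother

Define

$$\rho=\begin{cases}\alpha/d,&\alpha\le2,\\[1mm] \dfrac{2(d+4)+(\alpha-2)(d-2)}{d(d+4)-(\alpha-2)(d-2)},&2<\alpha<3,\\[3mm] \alpha/(\alpha+d-2),&\alpha\ge3.\end{cases}$$

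This exponent is continuous in $\alpha$, and $\rho-1/2$ has the sign of $\alpha-\max(d/2,d-2)$.

**Theorem 3.1** *Assume that* C1 *and* C2 *hold.*

(a) *Every stable linear smoother satisfies $\mathcal R_n\gtrsim_pn^{-1/2}+n^{-\rho}$.*

(b) *If $\alpha>2$, there is a stable linear smoother with $\mathcal R_n=O_p(n^{-1/2}+n^{-\rho})$. If $\alpha\le2$, then for each $\nu>0$ there is one with $\mathcal R_n=O_p(n^{-1/2}+n^{-\rho+\nu})$.*

In particular, for $d\ge5$ some stable linear smoother attains the root-$n$ rate if and only if $\alpha\ge d-2$.

### 3.2 Comparison with other weights

**Theorem 3.2** *Assume that* C1 *and* C2 *hold.*

(a) *Every stable linear smoother with zero diagonal satisfies $\mathcal R_n\gtrsim_pn^{-1/2}+n^{-\alpha/(\alpha+d)}$, and one of them attains this order.*

(b) *If $\bar y_W$ is replaced in (3) by any estimator, then $\mathcal R_n\gtrsim_pn^{-1/2}+n^{-\alpha/d}$. For each $\nu>0$, there are positive weights, depending only on the covariates and indicators, with $\mathcal R_n=O_p(n^{-1/2}+n^{-\alpha/d+\nu})$.*

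*Remark 3.1* Part (b) serves as a benchmark, and its ideas are known. The lower bound follows the argument in Sect. 2 of Ritov et al. (2014), and the weights use a higher order correction in the spirit of Robins et al. (2017). It shows that criterion (3) does not by itself move the threshold from $d/2$.

### 3.3 Some comments on the origin of the threshold

The following calculation is only a guide to the proofs. Put $p_j=p(\mathbf w_j)$ and $V_j=p_j(1-p_j)$. A second order expansion gives

$$E(\delta_iW_i)-1\approx-\frac{\sum_js_{ij}p_j-p_i}{p_i}+\frac{\sum_js_{ij}^2V_j-s_{ii}V_i}{p_i^2}.$$

Thus the weights must reproduce $p$, and their squares must reproduce $V$ up to the factor $s_{ii}$. If $s_{ii}=0$, the second term has order $1/(nb^d)$. A suitable diagonal cancels its leading part.

However, squares are nonnegative, so they never form a kernel of order higher than two. A bias of order $b^2/(nb^d)$ remains, even when $p$ is linear. Balancing it against $b^\alpha$ gives the exponent $\alpha/(\alpha+d-2)$.

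For $2<\alpha<3$, a second nonnegative quantity also matters, namely $\sum_js_{ij}^2(s_{ij}-s_{ii})^2$. It vanishes only for an unweighted average that includes the $i$th observation.

## 4 Unconditional behavior

### 4.1 Asymptotic normality of $\widehat\theta$

**N1.** The score $\psi$ is bounded and nondecreasing, with a bounded and uniformly continuous derivative. Moreover, $E\psi(y-\theta)=0$ and $E\psi'(y-\theta)>0$.

Let $r_\psi(\mathbf w)=E\{\psi(y-\theta)|\mathbf w\}$.

**Theorem 4.1** *Assume that* C1 *and* C2 *hold with $\alpha>\max(d/2,d-2)$. There is a stable linear smoother such that, for every response distribution and score satisfying* N1,

$$\sqrt n(\widehat\theta-\theta)\xrightarrow{\mathcal D}N\left(0,\ \frac{E\,r_\psi^2(\mathbf w)+E\big[\operatorname{Var}\{\psi(y-\theta)|\mathbf w\}/p(\mathbf w)\big]}{\{E\psi'(y-\theta)\}^2}\right).$$

*Remark 4.1* This is the efficient variance, denoted $\upsilon^{(3)}$ in Theorem 4.3 of Bianco et al. (2011). Neither $r_\psi$ nor the covariate density has to be continuous.

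### 4.2 The kernel estimator

In (3), the least favorable responses may depend on the observed covariates. For the usual kernel estimator, the obstruction persists when they may not.

**Theorem 4.2** *Let $d\ge2$ and let $\mathbf w$ be uniform on $[0,1]^d$. Let $s_{ij}$ be proportional to $K((\mathbf w_j-\mathbf w_i)/b)$, with any convention when the normalizing sum vanishes. Here $K$ is fixed, bounded and compactly supported, $\int K=1$, and the nonrandom bandwidth satisfies $b\to0$ and $nb^d/\log n\to\infty$.*

*Let $\overline{\mathcal R}_n$ be the supremum of the unconditional error $\{E(\bar y_W-Ey)^2\}^{1/2}$ over $p\in\mathcal P$ and over all conditional laws of $y$ on $[-1,1]$. Then, for some $c,c'>0$ and all large $n$,*

$$\overline{\mathcal R}_n\ge c\,(b^\alpha+b^{2-d}/n)\ge c'\,n^{-\alpha/(\alpha+d-2)}.$$

Hence, for $\alpha<d-2$, no such kernel and bandwidth give a uniformly root-$n$ consistent estimator.

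## 5 Concluding remarks

Smoothing the missing probability and then inverting it reaches the optimal smoothness threshold with at most four covariates. In higher dimensions, the classical requirement of $d$ derivatives is within two of the best possible for stable linear smoothers. Cross-fitting gives up those two derivatives, because the weight of an observation in its own fit is what offsets the convexity of the inverse.

The lower bounds do not cover fits that are nonlinear in the indicators, such as logistic series or smoothers tuned on the same indicators. For general smoothers they concern the conditional risk (3); the unconditional bound is proved only for kernel estimators. The boundary case $\alpha=d/2$ with $d\le4$ is left open. The optimal smoothers use the value of $\alpha$, and we make no claim about their behavior in small samples.

## Appendix

We write $a\lesssim b$ for $a\le Cb$, with $C$ independent of $n$, of the row and of $p$. We write $a\asymp b$ when this holds in both directions. Until Sect. 6.5, expectations are conditional on the covariates unless stated otherwise.

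For any fixed $\nu>0$, the following facts hold with probability tending to one, simultaneously for all cubes in $[0,1]^d$ of side $\varrho\ge n^{(\nu-1)/d}$.

**D1.** The cube contains $\asymp n\varrho^d$ covariates.

**D2.** Suppose that $\mathbf w_i$ lies within $O(\varrho)$ of the cube, and let numbers $z_\beta$ be given for the multi-indices $|\beta|<\alpha$. There are coefficients $\ell_j$, supported on the points of the cube other than $\mathbf w_i$, such that $\sum_j\ell_j\{(\mathbf w_j-\mathbf w_i)/\varrho\}^\beta=z_\beta$ and $|\ell_j|\lesssim\max_\beta|z_\beta|/(n\varrho^d)$.

Fact D1 follows from Chernoff's inequality for dyadic cubes. For D2, note that a rescaled polynomial with unit coefficient vector is bounded away from zero on some subcube of side $\asymp\varrho$. By D1, the Gram matrix of the monomials then has eigenvalues $\asymp n\varrho^d$, and the least norm solution has the stated size.

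### 6.1 The bias of one weight

Fix a row $i$. Write $s_j=s_{ij}$, $\sigma^2=\sum s_j^2$, $\mathbf u_j=\mathbf w_j-\mathbf w_i$, $v_j=p_j-p_i$ and $B_i(p)=E(\delta_iW_i)-1$. Define

$$m_1=\sum s_j(s_j-s_i)=\sigma^2-s_i,\qquad m_2=\sum s_j(s_j-s_i)^2,\qquad Q=\sum s_j^2(s_j-s_i)^2,$$

$$X=\sum s_jv_j,\qquad Y=\sum s_j^2v_j,\qquad Z=\sum s_j^2(s_j-s_i)v_j,\qquad D=\sum s_j^2v_j^2,$$

and $\Delta=|m_1|+|m_2|+Q+|X|+|Y|+D$. Note that $|Z|\le\sqrt{QD}\le\Delta$. None of these quantities changes when a constant is added to $p$.

**Lemma 6.1** *Suppose that $\iota\le p\le1-\iota$, $\sigma\le1$ and $|X|\le\iota/4$. Then*

$$B_i(p)=\sum_{k=0}^3T_k\,p_i^{-k}+O\big\{(\sigma+|X|)\Delta+e^{-c/\sigma^2}\big\},$$

*where*

$$\begin{aligned}T_0&=-m_1-2m_2-6Q,&T_1&=m_1+3m_2+12Q-X-2Y-6Z,\\ T_2&=-m_2-7Q+Y+6Z-D,&T_3&=Q-Z.\end{aligned}$$

*In particular, $|B_i(p)|\lesssim\Delta+e^{-c/\sigma^2}$.*

*Proof* We use the Laplace representation of inverse moments; see Cressie et al. (1981). Put $q=p_i$, $\Xi=\sum s_j\delta_j$, $\mu=E\Xi=q+X$, $M(t)=Ee^{-t\Xi}$ and $t_0=\mu/\sigma^2$. The inequalities of Jensen and Hoeffding give

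$$e^{-t\mu}\le M(t)\le e^{-t\mu+t^2\sigma^2/8}\le e^{-3t\mu/4},\qquad0\le t\le2t_0. \tag{4}$$

Let $\varphi_0(x)=\int_0^{t_0}e^{-tx}dt$. By (4) and Minkowski's inequality, $E\varphi_0^2(\Xi)\lesssim1$. The event $|\Xi-\mu|>\iota/4$ has probability $O(e^{-c/\sigma^2})$, and off this event $\varphi(\Xi)-\varphi_0(\Xi)=e^{-t_0\Xi}/\Xi$. Hence $E|\varphi(\Xi)-\varphi_0(\Xi)|\lesssim e^{-c/\sigma^2}$.

By independence, $E\{\delta_j\varphi_0(\Xi)\}=\Phi(p_j,s_j)$, where

$$\Phi(x,s)=\int_0^{t_0}M(t)\,G(x,ts)\,dt,\qquad G(x,z)=\frac{xe^{-z}}{1-x+xe^{-z}}.$$

Since $E\{\Xi\varphi_0(\Xi)\}=1-M(t_0)$ and $\sum s_j=1$, we obtain

$$B_i(p)=-\sum_js_j\{\Phi(q,s_j)-\Phi(q,s_i)\}-\sum_js_j\{\Phi(p_j,s_j)-\Phi(q,s_j)\}+O(e^{-c/\sigma^2}). \tag{5}$$

The function $G$ is the logistic function evaluated at $\log\{x/(1-x)\}-z$, so each of its derivatives is bounded on $[\iota,1-\iota]\times\mathbb R$. Together with (4), this gives

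$$\frac1{k!}\,\partial_x^a\partial_s^k\Phi(x,s)=\mu^{-k-1}\partial_x^a\partial_z^kG(x,0)+O(\sigma) \tag{6}$$

for $|s|\le\sigma$, $a\le2$ and $k\le3$. The same formula holds for divided differences of order $k$ in $s$ with nodes in $[-\sigma,\sigma]$, which we denote by square brackets. With $V=x(1-x)$, the first three $z$-derivatives of $G$ at zero are $-V$, $V(1-2x)$ and $-V(1-6V)$.

At $x=q$, Newton's interpolation formula reads

$$\Phi(q,s)-\Phi(q,s_i)=(s-s_i)\Phi[s_i,s_i]+(s-s_i)^2\Phi[s_i,s_i,0]+s(s-s_i)^2\Phi[s_i,s_i,0,s].$$

The terms of $Q$ are nonnegative. Hence, with $V=q(1-q)$, the first term in (5) equals

$$\frac{V}{\mu^2}m_1-\frac{V(1-2q)}{\mu^3}m_2+\frac{V(1-6V)}{\mu^4}Q+O(\sigma\Delta).$$

Next, write $\Phi(x,s)=x\int_0^{t_0}M(t)dt+s\Psi(x,s)$, where $\Psi(x,s)$ is the divided difference at the nodes $0$ and $s$. For an intermediate point $\xi_j$,

$$\Psi(p_j,s_j)-\Psi(q,s_j)=v_j\,\partial_x\Phi[0,s_i]+v_j(s_j-s_i)\,\partial_x\Phi[0,s_i,s_j]+\tfrac12v_j^2\,\partial_x^2\Psi(\xi_j,s_j).$$

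By (6) and $\sum s_j^2|s_j-s_i||v_j|\le\sqrt{QD}$, the second term in (5) equals

$$-\frac X\mu+\frac{1-2q}{\mu^2}Y-\frac{1-6V}{\mu^3}Z-\frac D{\mu^2}+O(\sigma\Delta).$$

Replacing $\mu$ by $q$ costs $O(|X|\Delta)$. Collecting the powers of $1/q$ gives the result. □

A bias common to all rows does not affect $\bar y_W$, so we must compare two rows. Put $\gamma=1/48$ and $I=[3/8,5/8]$, and define

$$e_{il}(h)=\int_I|B_i(a+h)-B_l(a+h)|\,da.$$

**Lemma 6.2** *For each $\vartheta>0$ there is $e_0>0$ with the following property. Suppose that $\|h\|_\infty\le1/8$ and $|h(\mathbf w_i)-h(\mathbf w_l)|\ge\gamma/6$. Suppose also that $e_{il}(h)$ and $\bar\sigma=\max(\sigma_i,\sigma_l)$ are at most $e_0$. Then, in both rows,*

$$\max_{1\le k\le3}|T_k|\le C\,e_{il}(h)+\vartheta(\Delta_i+\Delta_l)+Ce^{-c/\bar\sigma^2},$$

*where $T_k$ and $\Delta$ are computed from $h$, and $C$ does not depend on $\vartheta$.*

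*Proof* Write $h_i=h(\mathbf w_i)$. Since $\varphi$ is Lipschitz, $1+B_i(a+h)=F_i(a)+O(\sigma_i)$, where $F_i(a)=(a+h_i)\varphi(a+h_i+X_i)$. The integral $\int_I|F_i-F_l|$ is continuous in $(h_i,h_l,X_i,X_l)$ on the compact set obtained by allowing $X_i,X_l\in[-\infty,\infty]$.

If this integral vanishes, $F_i$ and $F_l$ agree with the same rational function on some subinterval. Unless $X_i=0$, the expression for $F_i$ has a zero at $-h_i$, while that for $F_l$ has none there. Thus $X_i=0$, and likewise $X_l=0$. By compactness, $|X_i|+|X_l|$ is as small as we wish when $e_0$ is small.

Now apply Lemma 6.1. The seven functions $1$, $(a+h_i)^{-k}$ and $(a+h_l)^{-k}$, $1\le k\le3$, are linearly independent on $I$. By compactness again, the $L^1(I)$ norm of a linear combination bounds its coefficients, uniformly in $(h_i,h_l)$. The claim follows. □

### 6.2 Proof of the lower bounds

*Proof of the lower bound in Theorem 3.2(b)* Take $p=1/2$ and let the $y_i$ be independent random signs. The unobserved responses contribute $1/(2n)$ to the Bayes risk, which gives the term $n^{-1/2}$.

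Now let $\alpha<d/2$. By Markov's inequality, with probability close to one when $c$ is small, at least $n/2$ covariates lie at distance at least $cn^{-1/d}$ from all the others. Put disjoint smooth bumps of height $h\asymp n^{-\alpha/d}$ at these points, and set the remaining responses to zero.

Under a first prior, $p_i=1/2+h\xi_i$ and $y_i=\xi_i$ at these points, for independent signs $\xi_i$. Under a second, $p=1/2$ and the $y_i=\pm1$ are independent with $P(y_i=1)=1/2+h$. The observed data have the same law under both priors. The means of $\bar y$ differ by at least $h$, while its standard deviations are at most $n^{-1/2}=o(h)$. Hence the risk is $\gtrsim h$. □

For $\alpha>2$ and $d\ge4$, we will use two radii $r<R$, and we put $N=nr^d$ and $\kappa=r/R$. For $2<\alpha<3$, let

$$r=n^{-(1-\rho)/(d-2)},\qquad R=n^{-(1+\rho)/(d+4)}.$$

Direct substitution gives

$$n^{-\rho}=r^2R^{\alpha-2}=r^2/N=N^{-3}\kappa^{d+4}. \tag{7}$$

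Since $2/d<\rho<3/(d+1)$, we have $\kappa\to0$ and $R^2\le r$, and $N$ is a positive power of $n$.

*Proof of Theorem 3.1(a) and of the lower bound in Theorem 3.2(a)* In view of the bound just proved, three cases remain:

- (i) the diagonal is zero, and $\varepsilon_*=n^{-\alpha/(\alpha+d)}$;
- (ii) $d\ge5$, $\alpha\ge3$, and $\varepsilon_*=n^{-\rho}$;
- (iii) $d\ge5$, $2<\alpha<3$, and $\varepsilon_*=n^{-\rho}$.

Put $b=\varepsilon_*^{1/\alpha}$ and $\varepsilon=\mathcal R_n$. We assume that $\varepsilon\le\eta\varepsilon_*$ and reach a contradiction for a small constant $\eta$. Implied constants do not depend on $\eta$. By stability and $\varepsilon\gtrsim n^{-1/2}$, the exponential terms in Lemma 6.2 are $O(\varepsilon)$.

Let $\mathcal E_i(\varrho)=\sum_{0<\|\mathbf u_j\|\le\varrho}\|\mathbf u_j\|^{-2}$. For $d\ge3$, its unconditional mean is $O(n\varrho^{d-2})$. For the single radius used in each of cases (ii) and (iii), we may therefore assume that

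$$n^{-1}\sum_i\mathcal E_i(\varrho)\lesssim n\varrho^{d-2}. \tag{8}$$

This holds with probability as close to one as we wish, at the price of a larger constant.

**Step 1. Linear probabilities.** Let $\bar B$ be the average of the $B_i$, and take $y_i=\operatorname{sign}(B_i-\bar B)$. The statistic $\sum\delta_iW_i(y_i-\bar y)$ has mean $\sum|B_i-\bar B|$, and its absolute value is at most $(2n/\iota)|\bar y_W-\bar y|$. Hence $\sum|B_i(p)-\bar B(p)|\lesssim n\varepsilon$ for every $p\in\mathcal P$.

Form $\asymp n$ disjoint pairs $(i,l)$ with $\mathbf w_i\in[0,1/3]^d$ and $\mathbf w_l\in[2/3,1]^d$. Then

$$\sum_{\rm pairs}e_{il}(h)\lesssim n\varepsilon\qquad\text{whenever }\|h\|_\alpha\le1/8. \tag{9}$$

Consider the $3d$ functions $h(\mathbf w)=gw_k$, where $w_k$ is a coordinate and $g\in\{\gamma,2\gamma,3\gamma\}$. At least half of the pairs satisfy $e_{il}(h)\lesssim\varepsilon$ for all of them. Let $\mathcal G$ be the set of rows in these pairs.

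For a fixed coordinate, $T_1,T_2,T_3$ are polynomials in $g$ of degree at most two, so their values at three points control their coefficients. Thus $T_3$ controls $Q$ and $Z$. Then $T_2$ controls $m_2$, $Y$ and $D$, and finally $T_1$ controls $m_1$ and $X$. Take $\vartheta$ small in Lemma 6.2 and absorb the term $\vartheta(\Delta_i+\Delta_l)$. For every row of $\mathcal G$, we get

$$|m_1|+|m_2|+Q+\Big\|\sum s_j\mathbf u_j\Big\|+\Big\|\sum s_j^2\mathbf u_j\Big\|+\sum s_j^2\|\mathbf u_j\|^2\lesssim\varepsilon. \tag{10}$$

**Step 2. The smoothing bias.** Let $h=\gamma w_1+\chi$ with $\|\chi\|_\alpha\le\gamma/12$. On $\mathcal G$, we have $|Y|+|Z|+D\lesssim\varepsilon$. In case (i), this follows from $\sigma^2=m_1\lesssim\varepsilon$. In the other cases, it follows from (10) and $v_j=\nabla h(\mathbf w_i)^{\rm T}\mathbf u_j+O(\|\mathbf u_j\|^2)$.

Hence $T_1=-X+O(\varepsilon)$ and $\Delta=|X|+O(\varepsilon)$. Lemma 6.2 gives $\min(1,|X_i|+|X_l|)\lesssim e_{il}(h)+\varepsilon$, a bound that is trivial when $e_{il}(h)>e_0$. By (9) and (10),

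$$\sum_{i\in\mathcal G}\min\Big\{1,\Big|\sum_js_{ij}\chi(\mathbf w_j)-\chi(\mathbf w_i)\Big|\Big\}\lesssim n\varepsilon. \tag{11}$$

Take a smooth function $0\le\zeta\le1$ that equals one on $[0,1]^d$ and is supported in $[-1,2]^d$. For $\varrho\le1$ and a monomial $\pi$ of degree at most two, apply (11) to

$$\chi(\mathbf w)=c\varrho^\alpha\sum_{\mathbf z\in\mathbb Z^d}\xi_{\mathbf z}\,(\pi\zeta)(\mathbf w/\varrho-\mathbf z),$$

where the $\xi_{\mathbf z}$ are independent signs.

For any numbers $\lambda_{\mathbf z}$ and any fixed $\mathbf z'$, we have $|\sum\xi_{\mathbf z}\lambda_{\mathbf z}|\ge|\lambda_{\mathbf z'}|$ with probability at least $1/2$. In row $i$, choose $\mathbf z'$ with $\mathbf w_i/\varrho-\mathbf z'\in[0,1]^d$, and put $\zeta_j=\zeta(\mathbf w_j/\varrho-\mathbf z')$. The function $\|\mathbf w-\mathbf w_i\|^2/\varrho^2$ is a combination of the rescaled monomials with bounded coefficients. Averaging over the signs therefore gives

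$$\sum_{i\in\mathcal G}\min\Big\{1,\ \varrho^\alpha\Big|\sum_js_j\zeta_j-1\Big|+\varrho^{\alpha-2}\Big|\sum_js_j\zeta_j\|\mathbf u_j\|^2\Big|\Big\}\lesssim n\eta\varepsilon_*. \tag{12}$$

In particular, at $\varrho=b$, all but $O(n\eta)$ rows of $\mathcal G$ satisfy $\sum s_j\zeta_j\ge1/2$.

**Step 3. Cases (i) and (ii).** In case (i), for such a row, the Cauchy–Schwarz inequality and D1 give $1\lesssim\sigma^2nb^d\lesssim\eta nb^{\alpha+d}=\eta$. This is a contradiction.

In case (ii), use (8) to choose such a row with $\mathcal E_i(3\sqrt d\,b)\lesssim nb^{d-2}$. By (10),

$$\tfrac12\le|s_i|+\Big\{\mathcal E_i(3\sqrt d\,b)\sum s_j^2\|\mathbf u_j\|^2\Big\}^{1/2}\le\sigma+C(\eta nb^{\alpha+d-2})^{1/2}=\sigma+C\sqrt\eta,$$

which is again a contradiction.

**Step 4. Case (iii).** By (7), we have $r\le b\le R$, $b^3\le r^2R$ and $\varepsilon_*\le1/(nR^d)\le1/(nb^d)$. Consider the scales $\varrho=2^{-k}R\ge b$, $k\ge0$. By (12) and Markov's inequality, the number of rows of $\mathcal G$ that violate

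$$\sum s_j\zeta_j\ge\tfrac12,\qquad\Big|\sum s_j\zeta_j\|\mathbf u_j\|^2\Big|\le\sqrt\eta\,2^kr^2 \tag{13}$$

at some scale is $\lesssim n\eta+n\sqrt\eta\sum_k2^{-k(3-\alpha)}\lesssim n\sqrt\eta$. Fix a row of $\mathcal G$ that satisfies (13) at all scales and has $\mathcal E_i(r)\lesssim nr^{d-2}=1/\varepsilon_*$.

The smallest scale gives $\sigma^2\gtrsim1/(nb^d)\ge\varepsilon_*$. Since $|\sigma^2-s_i|\lesssim\eta\varepsilon_*$, it follows that $s_i\ge\sigma^2/2$. Let $x=\max\{1,(N\sigma^2)^{-1/d}\}$. Then $x^2\lesssim(b/r)^2\le R/b$, so one of our scales has $2^k\asymp x^2$. We work at that scale.

For a small constant $c_1$, the points with $\|\mathbf u_j\|\le c_1xr$ carry total absolute weight at most $1/4$. Indeed, if $x=1$, this weight is at most $\sigma+C\sqrt\eta$, as in Step 3. If $x>1$, it is $\lesssim\sigma(c_1^dNx^d)^{1/2}=c_1^{d/2}$. By the first inequality in (13),

$$\sum_{s_j>0}s_j\zeta_j\|\mathbf u_j\|^2\ge c_1^2x^2r^2/4.$$

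A negative $s_j$ satisfies $|s_j-s_i|\ge s_i$, so $\sum_{s_j<0}s_j^2\le Q/s_i^2\lesssim\eta\varepsilon_*N^2x^{2d}$. Hence, by (7),

$$\sum_{s_j<0}|s_j|\zeta_j\|\mathbf u_j\|^2\lesssim\varrho^2(n\varrho^d\eta\varepsilon_*)^{1/2}Nx^d=\sqrt\eta\,r^2\,2^{-k(2+d/2)}x^d\lesssim\sqrt\eta\,r^2.$$

The second inequality in (13) now gives $x^2\lesssim\sqrt\eta\,x^2$, which is impossible for small $\eta$. □

### 6.3 Proof of the upper bounds

We first select neighbors whose centroid is very close to a given point. The argument combines vertex rounding, as in Beck and Fiala (1981), with a second moment bound for random sums, as in Karmarkar et al. (1986).

**Lemma 6.3** *Let $r\to0$ and $N=nr^d\ge n^\nu$ for some $\nu>0$. With probability tending to one, each $i$ has a set $A$ of $\asymp N$ indices $j\ne i$ with $\|\mathbf u_j\|_\infty\le r$. If $\mathbf w_i$ is at distance at least $r$ from the boundary, the set can be chosen so that $\|\sum_A\mathbf u_j\|\le r^2$.*

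*Proof* Near the boundary, take all the neighbors. Otherwise, condition on $\mathbf w_i$ and on the set of its neighbors, whose size is $\asymp N$ except with probability $O(e^{-cN})$. The points $\mathbf z_j=\mathbf u_j/r$ are then independent, with a density bounded above and below on $[-1,1]^d$. Split them into two halves by index.

Except with probability $O(e^{-cN})$, the first half has at least $cN$ points in each orthant. Any set with one point in each orthant has the origin in its convex hull. Hence the polytope

$$\Big\{0\le x_j\le1,\quad\sum x_j\mathbf z_j=0,\quad\sum x_j=\lfloor cN\rfloor\Big\}$$

is not empty. A vertex has at most $d+1$ fractional coordinates. Its unit coordinates give a set of $\asymp N$ points whose sum $\mathbf t$ satisfies $\|\mathbf t\|_\infty\le d+1$.

Let $m=\lfloor\sqrt N\rfloor$, and fix an integer $k>d+2$ such that $m^kr^d\to\infty$. From the second half, form $\asymp\sqrt N$ disjoint groups, each made of $k$ blocks of $m$ points. In one group, let $J$ count the choices of one point per block such that $\|\mathbf t+\sum\mathbf z_j\|\le r$.

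The density of a sum of $k$ points is bounded below near $-\mathbf t$, so $EJ\gtrsim m^kr^d$. Two different choices both succeed with probability $O(r^{2d})$, and disjoint choices are independent. Thus $\operatorname{Var}J\lesssim EJ+m^{2k-1}r^{2d}=o\{(EJ)^2\}$.

Consequently, all groups fail with probability at most $2^{-c\sqrt N}$. Adding a successful choice to the first set gives $A$, and a union bound over $i$ ends the proof. □

*Reduction to the bias.* All the smoothers below have bounded absolute row and column sums. For bounded $a_i$, changing one indicator then changes $n^{-1}\sum\delta_iW_ia_i$ by $O(1/n)$. By the Efron–Stein inequality, its variance is $O(1/n)$. Moreover,

$$|\bar y_W-\bar y|\le\Big|n^{-1}\sum(\delta_iW_i-1)(y_i-\bar y)\Big|+2\Big|n^{-1}\sum(\delta_iW_i-1)\Big|.$$

Therefore

$$\mathcal R_n\lesssim n^{-1/2}+\sup_{p\in\mathcal P}n^{-1}\sum_i|B_i(p)|. \tag{14}$$

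These smoothers are also stable and satisfy $\max_i|X_i|\to0$ uniformly on $\mathcal P$. By Lemma 6.1, it suffices to bound the average of the $\Delta_i$.

*Proof of Theorem 3.1(b)* Suppose first that $\alpha\le2$. Take $r$ such that $N=nr^d$ is a small positive power of $n$, and let row $i$ be the unweighted average over $A\cup\{i\}$. Then $m_1=m_2=Q=0$, $Y=s_iX$ and $D\lesssim r^{2\min(\alpha,1)}\le r^\alpha$.

By Lemma 6.3, $|X|\lesssim r^\alpha$ away from the boundary. For the remaining $O(nr)$ rows, $|X|\lesssim r^{\min(\alpha,1)}$. The average of $\Delta_i$ is thus $O(r^\alpha)$, as required. When $d\le3$ and $\alpha>2$, the construction for $\alpha=2$ already gives a bias $o(n^{-1/2})$.

Now let $\alpha>2$ and $d\ge4$. For $\alpha<3$, use the radii in (7). For $\alpha\ge3$, take $r=n^{-1/(\alpha+d-2)}$ and $R=r/\kappa$, where $\kappa$ is a small constant. In both cases $N$ is a positive power of $n$, and

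$$r^2R^{\alpha-2}+r^2/N+N^{-3}\kappa^{d+4}\lesssim n^{-\rho},\qquad r\lesssim\kappa^2. \tag{15}$$

Call a row *interior*, *intermediate* or *edge* according to whether the distance from $\mathbf w_i$ to the boundary is at least $R$, lies in $[r,R)$, or is less than $r$. The last two types have $O(nR)$ and $O(nr)$ members. Put $\omega=\kappa$ for edge rows and $\omega=\kappa^2$ otherwise. The set $A$ of Lemma 6.3 satisfies $|\sum_A(\mathbf u_j/R)^\beta|\lesssim N\omega$ for $1\le|\beta|<\alpha$.

**Step 1. Reproducing polynomials.** For $\mathbf o\in\{-1,1\}^d$, consider the cube $\mathbf w_i+\{\mathbf u:R/2\le o_ku_k\le R\text{ for all }k\}$. These cubes are disjoint and contain no point of $A$. At least one lies in $[0,1]^d$, and all do for an interior row. On each cube that does, D2 provides a vector $\boldsymbol\ell^{\mathbf o}$ satisfying

$$\sum\ell_j=0,\qquad\sum\ell_j\mathbf u_j^\beta=-\sum_A\mathbf u_j^\beta\quad(1\le|\beta|<\alpha),\qquad|\ell_j|\lesssim\omega\kappa^d. \tag{16}$$

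For a row that is not interior, let $\boldsymbol\ell$ be any one of these vectors.

For an interior row, $\sum_j(\ell_j^{\mathbf o})^2\mathbf u_j$ lies in the closed orthant $\mathbf o$. Some convex combination of these $2^d$ vectors, with coefficients $\lambda_{\mathbf o}$, therefore vanishes. Put $\boldsymbol\ell=\sum\sqrt{\lambda_{\mathbf o}}\,\boldsymbol\ell^{\mathbf o}/\sum\sqrt{\lambda_{\mathbf o}}$. Then (16) holds, and in addition $\sum\ell_j^2\mathbf u_j=0$.

In all cases, $\sum|\ell_j|\lesssim N\omega$ and $\Lambda=\sum\ell_j^2\lesssim N\omega^2\kappa^d$.

**Step 2. Cancelling $m_1$ and $m_2$.** Let $\mathbf e$ be a vertex of the polytope

$$\Big\{\mathbf e\in[-1,1]^A:\ \sum e_j\mathbf u_j^\beta=0\text{ for }|\beta|<\alpha\Big\}.$$

All but $O(1)$ of its coordinates are $\pm1$. For $j\ne i$, put $x_j=1+\lambda e_j$ on $A$ and $x_j=\ell_j$ elsewhere. With sums over $j\ne i$, we have $\sum x_j=|A|$ and

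$$\begin{aligned}a_1(\lambda)&=\sum x_j(x_j-1)=\lambda^2\sum e_j^2+\Lambda,\\ a_2(\lambda)&=\sum x_j(x_j-1)^2=\lambda^2\sum e_j^2+\lambda^3\sum e_j^3-2\Lambda+\sum\ell_j^3.\end{aligned}$$

For small $\kappa$, we have $a_2(0)\le0$. At $\lambda_1=(4\Lambda/\sum e_j^2)^{1/2}\lesssim\omega\kappa^{d/2}$, we have $a_2\ge\Lambda\ge25\Lambda^2/|A|=a_1^2/|A|$. Hence some $\lambda\in[0,\lambda_1]$ satisfies $a_2=a_1^2/|A|$.

With this $\lambda$, set $x_i=1+a_1/|A|$, and let $s_j=x_j/(|A|+x_i)$ for all $j$. The row adds up to one, reproduces polynomials of degree less than $\alpha$, and has $m_1=m_2=0$.

Its entries are $O(1/N)$ on $A\cup\{i\}$ and $O(\kappa^{d+1}/N)$ on the rest of its support. Thus $\sigma^2\lesssim1/N$, and by D1 the absolute row and column sums are bounded.

**Step 3. The remaining terms.** Since $\sum_A(x_j-x_i)^2\lesssim\Lambda$, we have

$$Q\lesssim N^{-3}\omega^2\kappa^d,\qquad|X|\lesssim r^\alpha+\omega R^\alpha,\qquad\sum s_j^2\|\mathbf u_j\|^2\lesssim\frac{r^2}N+\frac{\Lambda R^2}{N^2}\lesssim\frac{r^2}N.$$

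By (15), and because the edge rows form a fraction $O(r)$, each of these has average $O(n^{-\rho})$. The last quantity bounds $D$. Together with $\|\sum s_j^2\mathbf u_j\|$, it also bounds $|Y|$.

To bound $\|\sum s_j^2\mathbf u_j\|$, note that

$$\sum_Ax_j^2\mathbf u_j=(1+\lambda^2)\sum_A\mathbf u_j+O(\lambda^2r).$$

For rows that are not edge rows, the contribution of $A$ is therefore

$$\lesssim(r^2+\kappa^{d+4}r)/N^2\lesssim r^2/N+N^{-3}\kappa^{d+4}.$$

The contribution of $\boldsymbol\ell$ is zero for interior rows and $O(\kappa^{d+4}R/N)$ for intermediate rows. For edge rows, the total is $O(r/N)$. Multiplied by the respective fractions $O(R)$ and $O(r)$, the last two bounds become $O(r^2/N)$. Hence the average of $\Delta_i$ is $O(n^{-\rho})$, and (14) concludes the proof. □

*Proof of the upper bounds in Theorem 3.2* For (a), use D2 at scale $b=n^{-1/(\alpha+d)}$ to obtain rows with zero diagonal that reproduce polynomials of degree less than $\alpha$. Then $\Delta\lesssim b^\alpha+\sigma^2\lesssim b^\alpha+1/(nb^d)$, and (14) applies.

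For (b), split the sample into a fixed number $m$ of nearly equal parts. Take $r$ such that $N=nr^d$ is a small positive power of $n$. Let $\widehat p_i^{(l)}$ be the smoother of part (a) at scale $r$, computed from the $l$th part. Put $U_i=\varphi(\widehat p_i^{(m)})$ and

$$\widetilde W_i=U_i\sum_{k=0}^{m-1}\prod_{l=1}^k\big(1-U_i\widehat p_i^{(l)}\big),\qquad W_i=\max(\widetilde W_i,1).$$

By independence,

$$E(\delta_i\widetilde W_i)-1=-E(1-U_ip_i)^m+O(r^\alpha)=O(N^{-m/2}+r^\alpha).$$

By Hoeffding's inequality, $W_i=\widetilde W_i$ except with probability $O(e^{-cN})$. The weights are bounded Lipschitz functions of smoothers with bounded row and column sums, so (14) still holds. It remains to take $m$ large. □

### 6.4 Proof of the asymptotic normality

*Proof of Theorem 4.1* Let $\mathbf S^0$ be the smoother of Theorem 3.1(b). Since $\rho>1/2$, it can be chosen so that the average of $\Delta_i$ is $o(n^{-1/2})$. Partition $[0,1]^d$ into $\asymp\log n$ equal cubes, and let $\mathbf H$ be the matrix that averages within cubes. Define $\mathbf S$ by

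$$\mathbf I-\mathbf S=(\mathbf I-\mathbf H)(\mathbf I-\mathbf S^0).$$

The matrix $\mathbf S-\mathbf S^0$ has entries $O(\log n/n)$, zero row sums, and bounded absolute row and column sums. Hence $\mathbf S$ is a stable linear smoother, and $m_1,m_2,Q,Y,D$ change by $O(\log n/n)$. The maximum and the average of the $|X_i|$ at most double. It follows that $\sum|B_i|=o(\sqrt n)$ and, by Hoeffding's inequality, that $\max_i|\sum_js_{ij}\delta_j-p_i|\xrightarrow{p}0$.

Put $r_i=r_\psi(\mathbf w_i)$, $h_i=r_i/p_i$ and $F=\sum(\delta_iW_i-1)r_i$. Then $EF=o(\sqrt n)$. The change in $F$ when $\delta_j$ goes from 0 to 1 is bounded. With probability tending to one, and uniformly in $j$, it equals

$$h_j-\sum_is_{ij}\delta_ih_i/p_i+o(1).$$

Replacing $\delta_i$ by $p_i$ in this sum produces a mean squared error $\lesssim\sum_is_{ij}^2=o(1)$. The operator norm of $\mathbf S^0$ is bounded, because its absolute row and column sums are. The Efron–Stein inequality then gives

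$$n^{-1}\operatorname{Var}F\lesssim n^{-1}\|(\mathbf I-\mathbf S)^{\rm T}\mathbf h\|^2+o(1)\lesssim n^{-1}\|(\mathbf I-\mathbf H)\mathbf h\|^2+o(1).$$

The right side tends to zero in probability. Indeed, $\mathbf H$ is an orthogonal projection, and $r_\psi/p$ is an $L^2$ limit of functions that are constant on the cubes. Thus $F=o_p(\sqrt n)$.

Let $\psi_i=\psi(y_i-\theta)$. Given all covariates and indicators, the variables $\psi_i-r_i$ are independent, bounded and centered. Since $\max_i|W_i-1/p_i|\xrightarrow{p}0$, we obtain

$$\frac1{\sqrt n}\sum\delta_iW_i\psi_i=\frac1{\sqrt n}\sum\Big\{\frac{\delta_i}{p_i}(\psi_i-r_i)+r_i\Big\}+o_p(1).$$

The monotone function $a\mapsto n^{-1}\sum\delta_iW_i\psi(y_i-a)$ converges in probability to the unconditional mean $E\psi(y-a)$, which changes sign strictly at $\theta$. So (1) has a solution with probability tending to one, and every solution is consistent. The mean value theorem, N1 and the central limit theorem complete the proof. □

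### 6.5 Proof of the unconditional lower bound

*Proof of Theorem 4.2* Expectations are now also taken over the covariates. Put $N=nb^d$, and define

$$m(p,\mathbf w)=E(W_1|\mathbf w_1=\mathbf w,\delta_1=1),\qquad\beta(p,\mathbf w)=p(\mathbf w)m(p,\mathbf w)-1.$$

Fix two disjoint closed cubes $O,O'\subset(0,1)^d$ of equal volume. We only use probabilities equal to $1/2$ on a fixed neighborhood of $O'$. For large $n$, $\beta$ then equals a constant $\beta_0$ on $O'$, which does not depend on $p$.

Let $y$ equal $\operatorname{sign}(\beta-\beta_0)$ on $O$, a constant on $O'$ chosen so that $Ey=0$, and zero elsewhere. Since $|n^{-1}\sum\delta_iW_iy_i|\le(2/\iota)|\bar y_W|$, we get

$$\int_O|\beta(p,\mathbf w)-\beta_0|\,d\mathbf w\lesssim\overline{\mathcal R}_n. \tag{17}$$

Fix $\mathbf w\in O$ and put $q=p(\mathbf w)$ and $K_j=K((\mathbf w_j-\mathbf w)/b)$. Let $U=K(0)+\sum_{j\ge3}K_j\delta_j$ and $V=K(0)+\sum_{j\ge3}K_j$. Differentiating the product measure shows that the derivative of $m$ at $p$ in a direction $v$ is

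$$(n-1)b^d\int v(\mathbf w+b\mathbf z)\,\Gamma(K(\mathbf z))\,d\mathbf z,\qquad\Gamma(k)=E\Big\{\varphi\Big(\frac{U+k}{V+k}\Big)-\varphi\Big(\frac U{V+k}\Big)\Big\}, \tag{18}$$

where the integral is over the support of $K$.

By Bernstein's inequality, $U/N=q+o(1)$ and $V/N=1+o(1)$ outside an event of probability $O(n^{-4})$, uniformly in $p$ and $\mathbf w$. The truncation is then inactive, and the difference inside $\Gamma$ equals $-kV/U^2+k^2(V-U)/\{U^2(U+k)\}$. Hence, for bounded $k$,

$$\Gamma(k)=-kA_n+k^2\,\frac{1-q+o(1)}{q^3N^2}+O(n^{-4}),\qquad A_n=\frac{1+o(1)}{q^2N},$$

where $A_n$ does not depend on $k$.

For $v=\|\cdot-\mathbf w\|^2$, the derivative (18) is

$$-\{1+o(1)\}\frac{b^2}{q^2}\int K(\mathbf z)\|\mathbf z\|^2d\mathbf z+\{1+o(1)\}\frac{(1-q)b^2}{q^3N}\int K^2(\mathbf z)\|\mathbf z\|^2d\mathbf z.$$

Whether or not the first integral vanishes, this has a constant sign and absolute value $\gtrsim b^2/N$.

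Let $\zeta$ be smooth, equal to one near $O$ and to zero near $O'$. Put $p_{a,\mathbf g,t}(\mathbf x)=1/2+\zeta(\mathbf x)(a+\mathbf g^{\rm T}\mathbf x+t\|\mathbf x\|^2)$. For a small fixed $t>0$ and small $(a,\mathbf g)$, integrating the derivative gives

$$\big|\beta(p_{a+t\|\mathbf w\|^2,\ \mathbf g-2t\mathbf w,\ t},\mathbf w)-\beta(p_{a,\mathbf g,0},\mathbf w)\big|\gtrsim b^2/N.$$

Insert $\beta_0$ and integrate over $\mathbf w\in O$ and over $(a,\mathbf g)$ in a small box. After translating $(a,\mathbf g)$ in the first term and enlarging the box, (17) yields $\overline{\mathcal R}_n\gtrsim b^2/N$.

Finally, fill a fixed fraction of $O$ with disjoint cubes of side $\eta b$. On each, add to $1/2$ a smooth bump with an independent random sign and height $h=c(\eta b)^\alpha$, constant on a concentric cube of half the side.

For $\mathbf w$ in such an inner cube, reversing the sign of its bump changes $p(\mathbf w)$ by $2h$. By (18) and $|\Gamma|\lesssim1/N$, it changes $m$ by $O(\eta^dh)$. Since $m\ge1$, it changes $\beta$ by at least $h$ when $\eta$ is a small constant. Averaging (17) over the signs gives $\overline{\mathcal R}_n\gtrsim b^\alpha$. Minimizing $b^\alpha+b^{2-d}/n$ over $b$ completes the proof. □
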